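\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pbb}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\FDP}{\operatorname{FDP}}
\newcommand{\FDR}{\operatorname{FDR}}
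\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\reg}{\operatorname{reg}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\wD}{\mathfrak{D}_T}
\newcommand{\wR}{\mathfrak{R}_T}

\title{\bf Probe-Calibrated Treatment Selection under Partial Feedback: Finite-Sample False Discovery Control and the Minimax Calibration--Regret Frontier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider treatment decisions for a stream of individuals. Only the outcome of the chosen option is seen, and a treatment is a false discovery if its outcome does not exceed the unknown conditional control mean. For $s$-H\"older nuisance functions in dimension $d$, Gu, Zhao, Sun and Xia proved asymptotic false discovery rate (FDR) control, convergence of the false discovery proportion and the treatment frequency at rate $T^{-s/(3s+d)}$, and regret $T^{(2s+d)/(4s+d)}$, up to logarithmic factors. We propose Probe-Calibrated Treatment Selection (PCTS), which randomizes near the decision boundary and estimates its own error rate by multilevel Monte Carlo. In the same model, PCTS controls the FDR at the nominal level for every horizon. With suitable tuning, it improves the convergence exponent to $\kappa_\star=\min\{\frac13,\frac{s}{2s+d}\}$ and the regret exponent to $\gamma_\star=\max\{\frac12,\frac{d}{2s+d},\frac{s+d-1}{3s+d-1}\}$. Both exponents are minimax optimal among all procedures, with no constraint on nuisance estimation. More precisely, up to logarithmic factors, convergence rate $T^{-\kappa}$ and regret $T^\gamma$ are jointly attainable if and only if $\kappa\le\kappa_\star$ and $\gamma\ge\max\{\gamma_\star,2\kappa\}$.
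\end{abstract}

\section{Introduction}

Clinics, recommendation platforms and public programs often decide whom to treat while they are still learning who benefits. Each decision reveals the outcome of one option and conceals the other. A good average outcome is then not the only concern. One may also want only a small share of the treated individuals to do no better than comparable individuals under control.

\citet{gu2026} cast this requirement as online false discovery rate (FDR) control. A treated individual is a false discovery when the outcome does not exceed a covariate-specific control reference. Since the reference is unknown, false discoveries are never observed. Their procedure, PAITS, combines a plug-in score, a stochastic-approximation cutoff and $\varepsilon$-greedy exploration. Their main theorem shows that the FDR tends to the nominal level $\alpha$. It also bounds the distance of the false discovery proportion (FDP) and the treatment frequency from their oracle values. We call this distance the \emph{calibration error}. They further show that the regret of PAITS is nearly optimal among procedures obliged to estimate both nuisance functions uniformly to a prescribed accuracy. They leave open finite-sample FDR control, and the optimal regret when this obligation is relaxed.

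The obstacle is that the FDR constraint is global. The oracle cutoff depends on the control reference throughout the treated region, where each control observation typically costs a constant amount of regret. Exploring only near the decision boundary is therefore not enough. Moreover, the dependence on the reference is only Lipschitz, so estimation errors need not average out over the covariate space.

In this paper, we use the fact that only an integral over the treated region is needed. A learner who chooses the assignments can estimate it to accuracy $\epsilon$ from about $\epsilon^{-2}$ observations, by concentrating unequal numbers of them around randomly drawn covariate values. This leads to polynomially faster rates for every smoothness and dimension, to finite-sample FDR control, and to matching lower bounds.

\subsection{Related Work}

The FDR is due to \citet{bh1995}, and the oracle rule that thresholds local null probabilities to \citet{sun2007}. Online procedures such as those of \citet{foster2008} and \citet{javanmard2018} start from valid $p$-values. \citet{ao2024} study the regret in the number of discoveries when local FDRs are given, and \citet{hao2026} study a weighted regret for exogenous streams of tests. \citet{humbert2025} calibrate a selective threshold from observed errors. In our setting none of these inputs is available. The closest work is \citet{gu2026}, from which we take the model, the oracle and both performance criteria. We know of no sharper result for this model.

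For nonparametric contextual bandits under a margin condition, see \citet{rigollet2010}, \citet{perchet2013} and \citet{hu2022}. With the margin exponent that applies here, their regret exponent is $d/(2s+d)$. For $s>1$, \citet{hu2022} assume regular decision regions, which our model does not provide. In these problems there is also no unknown cutoff. We borrow successive elimination from this literature, ridge confidence widths from linear bandits \citep{abbasi2011}, and the cellwise treatment of a H\"older function as a misspecified linear model from \citet{liu2021}. Randomizing only the individuals with intermediate scores is a tie-breaker design \citep{owen2020}.

Our calibration step adapts multilevel Monte Carlo \citep{heinrich2001,giles2008}, in the form used for nested expectations \citep{bujok2015}. \citet{wang2022} showed that adaptive resampling speeds up the estimation of distributional functionals in infinite-armed bandits. One of our lower bounds uses the moment-matching method for nonsmooth functionals \citep{lepski1999,cai2011}. Another is an analogue of the tradeoff between regret and estimation error found by \citet{simchilevi2023} for multi-armed bandits.

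\subsection{Our contributions and paper organization}

We propose \emph{Probe-Calibrated Treatment Selection} (PCTS). Our results involve the exponents
\begin{equation}\label{eq:exponents}
\kappa_\star=\min\Big\{\frac13,\frac{s}{2s+d}\Big\},\qquad
\gamma_\star=\max\Big\{\frac12,\frac{d}{2s+d},\frac{s+d-1}{3s+d-1}\Big\}.
\end{equation}

First, PCTS has $\FDR_T\le\alpha$ for every $T\ge1$, without historical data. Its FDP stays at or below $\alpha$ from time $T$ onward, except with a probability that decays faster than every power of $T$.

Second, we determine the minimax exponents of the calibration error and the regret, together with the full tradeoff between them. The lower bounds apply to all procedures. Thus finite-sample FDR control has no polynomial cost. Table~\ref{tab:rates} compares the rates.

Third, we show that the bounds of \citet{gu2026} for PAITS are tight up to logarithmic factors. The improvement therefore requires a different exploration scheme.

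\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\hline
 & FDR control & Calibration error & Regret\\
\hline
PAITS \citep{gu2026} & as $T\to\infty$ & $T^{-s/(3s+d)}$ & $T^{(2s+d)/(4s+d)}$\\
PCTS (Theorems~\ref{thm:fdr} and \ref{thm:regret}) & every $T\ge1$ & $T^{-\kappa_\star}$ & $T^{\gamma_\star}$\\
Lower bound (Theorem~\ref{thm:lower}) & not required & $T^{-\kappa_\star}$ & $T^{\gamma_\star}$\\
\hline
\end{tabular}
\caption{Rates up to logarithmic factors, with each procedure tuned for the criterion in question. Both improvements are strict for all $s>0$ and $d\ge1$.}
\label{tab:rates}
\end{table}

Section~\ref{sec:problem} recalls the problem, Section~\ref{sec:method} describes PCTS, Section~\ref{sec:theory} states the guarantees, and Section~\ref{sec:conclusion} discusses their limits. The appendices contain the proofs.

\section{Problem Formulation and Performance Criteria}\label{sec:problem}

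\subsection{Individualized treatment assignment}

The units $(\bX_t,Y_t(0),Y_t(1))$, $t\ge1$, are independent draws from a law $P$. The covariate has law $P_X$ on $\cX=[0,1]^d$. After seeing $\bX_t$, a procedure picks $A_t\in\{0,1\}$ using its past observations and independent randomization, and it then sees $Y_t=Y_t(A_t)$ only. It may also use an independent randomized trial of fixed size $n_{\mathrm{hist}}\ge0$ drawn from $P$. Our lower bounds allow for this sample, and PCTS ignores it.

Let $b_0(\bx)=\E\{Y(0)\mid\bX=\bx\}$ be the control reference, and let $F_1(\cdot\mid\bx)$ be the conditional distribution function of $Y(1)$. The null indicator and the local null risk are
\[
E_t=\ind\{Y_t(1)\le b_0(\bX_t)\},\qquad \ell(\bx)=F_1\{b_0(\bx)\mid\bx\}.
\]

\subsection{False discovery rate control, calibration and regret}

Fix $\alpha\in(0,1)$. With $R_T=\sum_{t\le T}A_t$ and $V_T=\sum_{t\le T}A_tE_t$, put $\FDP_T=V_T/(R_T\vee1)$ and $\FDR_T=\E(\FDP_T)$. The oracle rule is $A^\star(\bx)=\ind\{\ell(\bx)\le\lambda^\star\}$, where
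\[
\lambda^\star=\sup\{\lambda\in[0,1]:\E[\ell(\bX)\mid\ell(\bX)\le\lambda]\le\alpha\}.
\]
Write $H^\star=\Pbb\{\ell(\bX)\le\lambda^\star\}$ and $\Delta=\ell-\lambda^\star$. The calibration error and the regret are
\[
D_T=\max\Big\{\Big|\frac{R_T}{T}-H^\star\Big|,\,|\FDP_T-\alpha|\Big\},\qquad
\Reg_T=\E\sum_{t=1}^T|\Delta(\bX_t)|\,|A_t-A^\star(\bX_t)|.
\]
These are the quantities bounded in Theorems 1 and 2 of \citet{gu2026}.

A \emph{rule} is a measurable map $\pi:\cX\to[0,1]$ giving the probability of treatment. Its \emph{excess} of false discoveries and its regret per unit are
\[
J(\pi)=\int\pi(\ell-\alpha)\,dP_X,\qquad \reg(\pi)=\int|\Delta|\,|\pi-A^\star|\,dP_X.
\]
Under the assumptions of Section~\ref{sec:theory}, $J(A^\star)=0$. Since $\Delta(\pi-A^\star)\ge0$, it follows that
\begin{equation}\label{eq:identity}
J(\pi)=\reg(\pi)+(\lambda^\star-\alpha)\Big(\int\pi\,dP_X-H^\star\Big).
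\end{equation}
This identity also underlies the oracle lemma of \citet{gu2026}. It shows that a rule with small excess and small regret has nearly the oracle treatment frequency.

\section{Probe-Calibrated Treatment Selection}\label{sec:method}

PCTS maintains a partition of $\cX$ into a treated set $\cT$, an undecided set $\cS$ and a control set $\cC$. Units in $\cS$ are treated with a probability $p$. This randomization supplies the data that shrink $\cS$, and $p$ is tuned to make the excess slightly negative.

\subsection{Runs, stages and local null risk estimation}

Let $s_1=\min\{s,1\}$ and
\[
\beta=\frac{s}{\max\{4s,\,3s+d-s_1\}},
\]
so that $\gamma_\star=1-2\beta$ and $\beta\le\kappa_\star\le2\beta$. The procedure has a tuning exponent $\kappa\in[\beta,\kappa_\star]$.

Time is split into \emph{runs} $r=0,1,\ldots$. Run $r$ has $2^r$ units and uses no data from earlier runs. Within it, set $\Lambda=(r+2)^2$ and $q=\lceil8+2d/s\rceil$, and for $k\ge1$ set
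\begin{equation}\label{eq:parameters}
u_k=2^k\Lambda,\qquad n_k=\Lambda^qu_k,\qquad \delta_k=u_k^{-\beta},\qquad \epsilon_k=u_k^{-\kappa}/\Lambda .
\end{equation}
\emph{Stage} $k$ consists of a learning block, an anchor block and a probe block, each of $n_k$ units. The run stops after $2^r$ units, even in the middle of a stage. Stage $k$ uses two regular partitions of $\cX$ into cubes. The \emph{learning cells} have side $h_k=1/\lceil(\Lambda/\delta_k)^{1/s}\rceil$, and the \emph{probe cells} have side $h_k'=1/\lceil(\Lambda/\epsilon_k)^{1/s}\rceil$.

The same local estimator is used in both kinds of cell. Let $Q$ be a cell with side $h$ and center $\bx_Q$. Let $\phi(\bx)\in\mathbb R^{d_\phi}$ list the monomials of degree at most $\lceil s\rceil-1$ in $(\bx-\bx_Q)/h$, so that $1\le\|\phi\|^2\le d_\phi$ on $Q$. Given control observations $\cD_0$ and treated observations $\cD_1$ with covariates in $Q$, put $\bG_a=\Lambda\bI+\sum_{i\in\cD_a}\phi(\bX_i)\phi(\bX_i)^\top$. For $\bx\in Q$, define
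\begin{equation}\label{eq:fit}
\begin{aligned}
\widehat b(\bx)&=\phi(\bx)^\top\bG_0^{-1}\sum_{i\in\cD_0}\phi(\bX_i)Y_i,\\
\widehat\ell(\bx)&=\Pi_{[0,1]}\Big[\phi(\bx)^\top\bG_1^{-1}\sum_{i\in\cD_1}\phi(\bX_i)\ind\{Y_i\le\widehat b(\bx)\}\Big],\\
v(\bx)^2&=\sum_{a=0}^1\big(\Lambda+h^{2s}|\cD_a|\big)\,\phi(\bx)^\top\bG_a^{-1}\phi(\bx).
\end{aligned}
\end{equation}
Here $\Pi$ denotes projection onto an interval, and $v$ measures the uncertainty of $\widehat\ell$.

\subsection{Multilevel probing}\label{sec:probe}

Drop the stage index, and let $\bar\jmath=\lceil2\log_2(\Lambda/\epsilon)\rceil$. For each level $j=0,\ldots,\bar\jmath$, take the covariates of the next $N_j=\Lambda2^{\bar\jmath-j}$ units of the anchor block as \emph{anchors} $\bZ_{j,1},\ldots,\bZ_{j,N_j}$. Each anchor of level $j$ requests a sample of $2^j$ control and $2^j$ treated units from its probe cell. If $j\ge1$, it also requests a second sample with $2^{j-1}$ units per arm.

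In each probe cell, the requested assignments are queued in a fixed order. A unit of the probe block receives the next assignment in the queue of its cell, if one remains, and is then called a \emph{probe}. Each probe belongs to exactly one sample.

Let $\widehat\ell^{\,+}_{j,i}$ and $\widehat\ell^{\,-}_{j,i}$ be the estimates \eqref{eq:fit} at $\bZ_{j,i}$ from its first and second samples, with $\widehat\ell^{\,-}_{0,i}=\alpha$. We estimate the excess of any rule $\pi$ by
\begin{equation}\label{eq:mlmc}
\widehat J(\pi)=\sum_{j=0}^{\bar\jmath}\frac1{N_j}\sum_{i=1}^{N_j}\pi(\bZ_{j,i})\big(\widehat\ell^{\,+}_{j,i}-\widehat\ell^{\,-}_{j,i}\big).
\end{equation}
The expectations telescope, so the bias is that of the most accurate level. Accurate levels contribute small differences and need few anchors.

\subsection{Updating the cutoff and the randomization probability}

A run starts from $\cT_0=\cC_0=\emptyset$, $\cS_0=\cX$ and $p_0=1/2$. Write $\pi_k=\ind_{\cT_k}+p_k\ind_{\cS_k}$. In stage $k$, every unit that is not a probe is assigned according to $\pi_{k-1}$.

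In each learning cell, we compute \eqref{eq:fit} from the learning-block units whose covariates lie in that cell and in $\cS_{k-1}$. This gives a score $\widehat\ell$ and a width $w=\sqrt\Lambda\,v$ on $\cX$. At the end of the stage, the cutoff is estimated by
\begin{equation}\label{eq:cutoff}
\widehat\lambda=\max\big\{\lambda\in\tfrac{\delta_k}{2}\mathbb Z\cap[0,1]:\widehat J(\pi^\lambda)\le0\big\},\qquad
\pi^\lambda=\ind_{\cT_{k-1}}+\ind_{\cS_{k-1}}\ind\{\widehat\ell\le\lambda\}.
\end{equation}
Points that are clearly on one side of it leave the undecided set:
\begin{equation}\label{eq:sets}
\begin{aligned}
\cT_k&=\cT_{k-1}\cup\{\bx\in\cS_{k-1}:\widehat\ell(\bx)+w(\bx)<\widehat\lambda-2\delta_k\},\\
\cC_k&=\cC_{k-1}\cup\{\bx\in\cS_{k-1}:\widehat\ell(\bx)-w(\bx)>\widehat\lambda+2\delta_k\},
\end{aligned}
\end{equation}
and $\cS_k=\cX\setminus(\cT_k\cup\cC_k)$. Finally, $p_k$ solves the linear equation
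\begin{equation}\label{eq:p}
\widehat J(\ind_{\cT_k}+p_k\ind_{\cS_k})=-2\epsilon_k .
\end{equation}
The previous state is kept if an anchor or a requested unit is missing, if the set in \eqref{eq:cutoff} is empty, or if \eqref{eq:p} has no unique solution in $[0,1]$. Algorithm~\ref{alg:pcts} collects these steps and adds a random initial delay.

\begin{algorithm}[ht]
\caption{Probe-calibrated treatment selection (PCTS)}\label{alg:pcts}
\begin{algorithmic}[1]
\REQUIRE Level $\alpha$; smoothness $s$; exponent $\kappa\in[\beta,\kappa_\star]$; integer $M\ge1$.
\STATE Draw $U$ uniformly from $\{0,\ldots,M-1\}$ and assign control to the first $U$ units.
\FOR{runs $r=0,1,\ldots$}
\STATE Set $\cT_0=\cC_0=\emptyset$, $\cS_0=\cX$ and $p_0=1/2$.
\FOR{stages $k=1,2,\ldots$, until the run has used $2^r$ units}
\STATE Learning block: follow $\pi_{k-1}$, then compute $\widehat\ell$ and $w$.
\STATE Anchor block: follow $\pi_{k-1}$, record the anchors and form the queues.
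\STATE Probe block: serve the queues, and follow $\pi_{k-1}$ for all other units.
\STATE Compute $\widehat\lambda$, $(\cT_k,\cS_k,\cC_k)$ and $p_k$ from \eqref{eq:mlmc}--\eqref{eq:p}.
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Theoretical Guarantees}\label{sec:theory}

\subsection{FDR control and regret bounds}

We work in the model for which \citet{gu2026} derive their explicit rates and their minimax result, with its constants written out.

\begin{assumption}[Outcomes]\label{ass:outcome}
Given $\bX$, the error $Y(0)-b_0(\bX)$ is sub-Gaussian with variance proxy $\sigma^2$. For almost every $\bx$, the law of $Y(1)-b_0(\bx)$ given $\bX=\bx$ has a density, which is at most $C_U$ on $[-\delta_U,\delta_U]$.
\end{assumption}

\begin{assumption}[Oracle score]\label{ass:score}
The variable $\ell(\bX)$ has a density bounded by $C_\ell$. For some $\lambda_+\in(\alpha,1)$, this density is continuous and at least $c_\ell$ on $[\alpha,\lambda_+]$. Moreover, $\Pbb\{\ell(\bX)\le\alpha\}\ge c_H$ and $\E[\ell(\bX)\mid\ell(\bX)\le\lambda_+]\ge\alpha+c_H$.
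\end{assumption}

\begin{assumption}[H\"older model]\label{ass:holder}
The covariate density lies between $c_X$ and $C_X$ on $\cX$. The functions $b_0$ and $F_1(y\mid\cdot)$, $y\in\mathbb R$, belong to $\mathcal H^s(\cX,L)$. That is, they extend to a fixed bounded open convex neighborhood of $\cX$ on which their derivatives of order at most $\lceil s\rceil-1$ are bounded by $L$, and those of the top order are $(s-\lceil s\rceil+1)$-H\"older with constant $L$.
\end{assumption}

Let $\cP$ be the class of laws satisfying these assumptions with fixed positive constants. Below, $c$ and $C$ are positive constants that may depend on these constants and on $\alpha,s,d,\kappa,M,n_{\mathrm{hist}}$, but not on $P$, $T$, $r$ or $k$.

Put $p_\circ=c_\ell/(66C_\ell)$. We call the state produced by stage $k$ \emph{valid} if
\begin{itemize}
\item[(V1)] $\Delta<-\delta_k$ on $\cT_k$ and $\Delta>\delta_k$ on $\cC_k$;
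\item[(V2)] $\int_{\cS_k}\max\{\delta_k,|\Delta|\}\,dP_X\le33C_\ell\delta_k^2$;
\item[(V3)] $p_\circ\le p_k\le1-p_\circ$ and $-3\epsilon_k\le J(\pi_k)\le-\epsilon_k$.
\end{itemize}

\begin{proposition}[Validity of the updates]\label{prop:valid}
For every $P\in\cP$ and every run, with probability at least $1-Ce^{-c\Lambda}$, all completed stages of the run produce valid states.
\end{proposition}

A valid rule has a negative excess, which pays for the false discoveries caused by the probes. This gives the main result.

\begin{theorem}[Finite-sample FDR control and calibration]\label{thm:fdr}
Run PCTS with $\kappa\in[\beta,\kappa_\star]$ and $M\ge1$. For all $P\in\cP$ and $T\ge3$,
\begin{equation}\label{eq:anytime}
\Pbb\big\{\FDP_t\le\alpha\text{ and }D_t\le C(\log t)^Ct^{-\kappa}\text{ for all }t\ge T\big\}\ge1-Ce^{-c(\log T)^2}.
\end{equation}
In particular, $\E D_T\le C(\log T)^CT^{-\kappa}$. Moreover, there is $M_0$, depending only on $\alpha$, $\kappa$ and the class $\cP$, such that for $M\ge M_0$,
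\begin{equation}\label{eq:finite}
\sup_{P\in\cP}\FDR_T\le\alpha\qquad\text{for every }T\ge1 .
\end{equation}
\end{theorem}

\begin{remark}
Only the choice of $M$ in \eqref{eq:finite} needs the constants in Assumptions~\ref{ass:outcome}--\ref{ass:holder}. With $M=1$ there is no delay, and the proof gives $\FDR_T\le\alpha$ for all $T$ beyond a constant. The delay does not make the first treatments safer. It makes each fixed horizon unlikely to fall in the start-up period. Accordingly, \eqref{eq:finite} concerns deterministic horizons, while \eqref{eq:anytime} also covers data-dependent horizons after $T$.
\end{remark}

\begin{theorem}[Gap-weighted assignment regret]\label{thm:regret}
Under the conditions of Theorem~\ref{thm:fdr}, for all $P\in\cP$ and $T\ge3$,
\[
\Reg_T\le C(\log T)^C\big(T^{\gamma_\star}+T^{2\kappa}\big).
\]
\end{theorem}

The first term comes from the undecided set and the second from the probes. Since $2\beta\le1/2\le\gamma_\star$, the choice $\kappa=\min\{\kappa_\star,\gamma_\star/2\}$ is allowed, and it gives the regret exponent $\gamma_\star$.

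\subsection{Minimax calibration and regret}

For any procedure, write $\wD=\sup_{P\in\cP}\E D_T$ and $\wR=\sup_{P\in\cP}\Reg_T$. Lower bounds need constants that leave room for hard instances. Put $\mu=(\lambda_+-\alpha)/2$. We call $\cP$ \emph{rich} if $\mu\le\min\{\alpha,1-\alpha\}/25$, the constants $\sigma,C_U,C_\ell,C_X,L$ are sufficiently large, and $c_\ell,c_H,c_X$ are sufficiently small. The thresholds depend only on $\alpha,\mu,s,d$ and the neighborhood in Assumption~\ref{ass:holder}.

\begin{theorem}[Lower bounds for arbitrary procedures]\label{thm:lower}
Let $\cP$ be rich. For all sufficiently large $T$, every procedure satisfies
\begin{itemize}
\item[(i)] $\wD^2\,\wR\ge c$;
\item[(ii)] $\wD\ge c\max\{T^{-1/3},\,T^{-s/(2s+d)}(\log T)^{-d-2}\}$;
\item[(iii)] $\wR\ge cT^{\gamma_\star}$.
\end{itemize}
\end{theorem}

\begin{corollary}[The minimax frontier]\label{cor:frontier}
Let $\cP$ be rich and $\kappa,\gamma>0$. A procedure with $\wD=O(T^{-\kappa})$ and $\wR=O(T^\gamma)$, both up to logarithmic factors, exists if and only if
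\[
\kappa\le\kappa_\star\qquad\text{and}\qquad\gamma\ge\max\{\gamma_\star,2\kappa\}.
\]
Every such pair is attained by PCTS with the guarantee \eqref{eq:finite}.
\end{corollary}

The three terms of $\gamma_\star$ have different origins. The exponent $1/2$ is the cost of learning $\lambda^\star$, and it dominates for $s\ge\max\{d/2,d-1\}$. The exponent $d/(2s+d)$ is the usual cost of locating the decision boundary, and it dominates for $s\le\min\{1,d/2\}$. The third dominates for $1\le s\le d-1$. It arises because $\ell$ can have a kink that nearly touches the cutoff, even when $b_0$ and $F_1(y\mid\cdot)$ are smooth.

One tuning is optimal for both criteria exactly when $2\kappa_\star\le\gamma_\star$, which includes all $s\le d/2$. For $s=d=1$, in contrast, the frontier runs from $(\kappa,\gamma)=(1/4,1/2)$ to $(1/3,2/3)$. These results do not conflict with the constrained lower bound of \citet{gu2026}, because PCTS is not required to estimate the nuisance functions uniformly well.

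We finally return to PAITS. At time $t$ it explores with probability $\varepsilon_0t^{-\chi}$, independently of the data, by tossing a fixed coin. Otherwise it treats when $\widehat\ell_t(\bX_t)\le\lambda_t$, where $\widehat\ell_t$ is a fitted score and $\lambda_t\in[\alpha,1]$.

\begin{proposition}[Limits of $\varepsilon$-greedy exploration]\label{prop:paits}
Let $\cP$ be rich. Consider PAITS with any $\chi\in(0,1)$ and any step sizes. Suppose that, for each $\tau>0$,
\begin{equation}\label{eq:consistent}
\sup_{P\in\cP}\Pbb\Big\{\sup_{t\ge t_0}\|\widehat\ell_t-\ell\|_\infty>\tau\Big\}\longrightarrow0\qquad\text{as }t_0\to\infty .
\end{equation}
Then, for some $c>0$ that may depend on the tuning and for all large $T$,
\[
\wD\ge c(\log T)^{-d-2}\,T^{-s/(3s+d)},\qquad \wR\ge c(\log T)^{-2d-4}\,T^{(2s+d)/(4s+d)} .
\]
\end{proposition}

The summable tail bounds in Appendix B of \citet{gu2026} give \eqref{eq:consistent} for both their spline and their local-linear estimators.

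\section{Conclusion}\label{sec:conclusion}

Accurate false discovery control under partial feedback does not require an accurate estimate of the control reference everywhere. Multilevel probes estimate the integral that matters, and a calibrated tie-breaker design handles the decision boundary. Together they give finite-sample FDR control and attain the minimax frontier between calibration error and regret.

The bounds match only up to logarithmic factors. We chose the powers of $\Lambda$ to simplify the proofs, and they make the start-up period and $M_0$ very large. A practical version would need sharper constants, and we report no experiments. The procedure also uses the smoothness $s$, and our analysis takes the conditional mean as the reference. Unknown smoothness, other references and the exact logarithmic factors remain open.

\appendix

\section{Proofs of the Theoretical Results}

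\subsection{Oracle threshold}

\begin{lemma}\label{lem:oracle}
For $P\in\cP$ we have $J(A^\star)=0$ and $\alpha+c_0\le\lambda^\star\le\lambda_+-c_0$, where $c_0=c_H^2/(2C_\ell^2)$. Hence $\Delta(\bX)$ has density at most $C_\ell$ everywhere and at least $c_\ell$ on $[-c_0,c_0]$. Moreover, for all $\bx,\bz\in\cX$ and $y\in\mathbb R$,
\begin{equation}\label{eq:lipschitz}
|F_1(y\mid\bz)-\ell(\bz)|\le C|y-b_0(\bz)|,\qquad |\ell(\bx)-\ell(\bz)|\le C\|\bx-\bz\|^{s_1}.
\end{equation}
\end{lemma}

\begin{proof}
The function $\Psi(\lambda)=J(\ind\{\ell\le\lambda\})$ is $C_\ell$-Lipschitz, nondecreasing on $[\alpha,1]$, and strictly increasing on $[\alpha,\lambda_+]$. By Assumption~\ref{ass:score},
\[
\Psi(\alpha)=-\int_0^\alpha\Pbb\{\ell(\bX)\le z\}\,dz\le-\frac{c_H^2}{2C_\ell},\qquad \Psi(\lambda_+)\ge c_H^2 .
\]
Thus $\lambda^\star$ is the unique zero of $\Psi$ in $[\alpha,1]$, and the bounds on $\lambda^\star$ follow.

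Assumption~\ref{ass:outcome} gives the first inequality in \eqref{eq:lipschitz} for almost every $\bz$, with $C=\max\{C_U,\delta_U^{-1}\}$. For such $\bz$ and any $\bx$, take $y=b_0(\bx)$ and use Assumption~\ref{ass:holder} to obtain the second inequality. These $\bz$ are dense, so both inequalities extend to all points by taking limits.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:valid}}

Consider a stage with $n_k\le2^r$, and drop the index $k$ from $u,n,\delta,\epsilon,h,h'$. We may assume that $\Lambda$ is large. The symbol $o(\cdot)$ refers to $\Lambda\to\infty$, uniformly in $k$ and $P$. ``With high probability'' means with probability at least $1-Ce^{-c\Lambda}$. Since $n\le2^{\sqrt\Lambda}$, this property survives a union bound over $n^C$ events, which covers all cells, anchors, grid points and stages. We use
\begin{equation}\label{eq:ineqs}
3\kappa\le1,\qquad \kappa(2+d/s)\le1,\qquad \beta\{3+(d-s_1)/s\}\le1,\qquad \beta\le\kappa\le2\beta .
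\end{equation}
In particular, $\delta=o(1)$, $1/n\le\epsilon\le\delta/\Lambda$ and $\delta^2\le\Lambda\epsilon$. The two facts about local regression that we need, Lemmas~\ref{lem:fit} and \ref{lem:gram}, are proved in Appendix~\ref{app:local}.

\begin{lemma}[Multilevel estimate of the excess]\label{lem:mlmc}
The stage requests at most $B=\Lambda^6u^{2\kappa}$ probes, and $B\le n\epsilon$. Suppose that the stage is completed, and condition on the data up to the end of its learning block. For any rule $\pi$ determined by these data, with high probability all requests are filled and $|\widehat J(\pi)-J(\pi)|\le\epsilon$.
\end{lemma}

\begin{proof}
We have $\bar\jmath\le C\sqrt\Lambda$ and $(\Lambda/\epsilon)^2\le2^{\bar\jmath}\le2(\Lambda/\epsilon)^2$. The number of requested units is at most
\[
\sum_j3\cdot2^jN_j\le6(\bar\jmath+1)\Lambda^3\epsilon^{-2}\le\Lambda^4\epsilon^{-2}=B .
\]
By \eqref{eq:ineqs}, $n\epsilon=\Lambda^{q-1}u^{1-\kappa}\ge B$. In particular, the anchor block is long enough. The expected number of probe-block units in any probe cell is at least
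\[
c_Xn(h')^d\ge c\Lambda^{q-2d/s}u^{1-\kappa d/s}\ge c\Lambda^2B .
\]
By the Chernoff bound, with high probability every cell receives at least $B$ units, and then all requests are filled.

Extend the probe block by infinitely many fictitious independent units, so that the requests are always filled. With high probability this does not change $\widehat J$, so it suffices to study the extended estimator. Condition on the anchors and on the cell to which each unit of the extended block belongs. The allocation of units to samples and arms is then fixed. The units are independent, and those in cell $Q$ have law $P(\cdot\mid\bX\in Q)$. Hence the local estimates are independent, and the law of each depends only on its anchor and its sample size. The anchors are independent with law $P_X$, so the summands of \eqref{eq:mlmc} remain independent when this conditioning is removed.

Let $\bar\ell_j(\bz)$ be the mean of the estimate at $\bz$ from $2^j$ units per arm, and let $\bar\ell_{-1}=\alpha$. Then
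\begin{equation}\label{eq:telescope}
\E\widehat J(\pi)=\sum_{j=0}^{\bar\jmath}\int\pi(\bar\ell_j-\bar\ell_{j-1})\,dP_X=\int\pi(\bar\ell_{\bar\jmath}-\alpha)\,dP_X .
\end{equation}
The bounds on the covariate density give $\E\{\phi(\bX)\phi(\bX)^\top\mid\bX\in Q\}\succeq c\bI$. For a sample with $2^j$ units per arm, Lemma~\ref{lem:gram} therefore gives $v^2\le C\{\Lambda2^{-j}+(h')^{2s}\}\le C\Lambda2^{-j}$ with high probability. By Lemma~\ref{lem:fit}, the estimate is within $C(\Lambda2^{-j})^{1/2}$ of $\ell(\bz)$ with high probability, and it always lies in $[0,1]$. So \eqref{eq:telescope} differs from $J(\pi)$ by at most $C\epsilon\Lambda^{-1/2}+Ce^{-c\Lambda}=o(\epsilon)$.

Now truncate each difference $\widehat\ell^{\,+}_{j,i}-\widehat\ell^{\,-}_{j,i}$ at $\pm C(\Lambda2^{-j})^{1/2}$. With high probability the truncation changes nothing, and it changes the mean of the sum by $o(\epsilon)$. The squared ranges of the truncated summands add up to at most
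\[
C\sum_j\frac{\Lambda2^{-j}}{N_j}=C(\bar\jmath+1)2^{-\bar\jmath}\le\frac{C\epsilon^2}{\Lambda}.
\]
By Hoeffding's inequality, the truncated sum is within $\epsilon/2$ of its mean with high probability.
\end{proof}

The undecided set may be so irregular that $w$ is large at some of its points. The next lemma shows that such points carry little weight. Write $\cS=\cS_{k-1}$, and put
\[
g=\max\{\delta,|\Delta|\},\qquad W=\{\bx\in\cS:w(\bx)>g(\bx)/8\}.
\]

\begin{lemma}[Learning on the undecided set]\label{lem:learning}
Condition on the data before stage $k$. Suppose that $k=1$ or that the previous state is valid. With high probability, $|\widehat\ell-\ell|\le w$ on $\cS$ and $\int_Wg\,dP_X=o(\delta^2)$. In particular, $P_X(W)=o(\delta)$.
\end{lemma}

\begin{proof}
The first claim follows from Lemma~\ref{lem:fit}, as $w=\sqrt\Lambda\,v$. On $\cS$, both arms have probability at least $p_\circ$. Apply Lemma~\ref{lem:gram} to the vectors $\phi(\bX_i)\ind\{\bX_i\in\cS\cap Q,A_i=a\}$, and apply Bernstein's inequality to the counts. With high probability, for all learning cells $Q$ and both arms,
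\begin{equation}\label{eq:design}
\bG_a\succeq\frac{np_\circ}2\int_{\cS\cap Q}\phi\phi^\top dP_X,\qquad |\cD_a|\le2nP_X(\cS\cap Q)+\Lambda .
\end{equation}

If $k=1$, then $\cS=\cX$ and $\bG_a\succeq cnh^d\bI$. By \eqref{eq:ineqs}, $nh^d\ge c\Lambda^8\delta^{-2}$. Therefore
\[
w^2\le C\Lambda\{\Lambda/(nh^d)+h^{2s}\}\le C\delta^2/\Lambda ,
\]
and $W$ is empty.

Let $k\ge2$. By (V2), $P_X(\cS)\le C\delta$. Taking a trace in \eqref{eq:design} gives $\int_{\cS\cap Q}\phi^\top\bG_a^{-1}\phi\,dP_X\le C/n$, so
\[
\int_{\cS\cap Q}w^2\,dP_X\le C\big\{\Lambda^2/n+\Lambda h^{2s}P_X(\cS\cap Q)\big\}.
\]
On $W$ we have $g\le64w^2/g$. With $g_Q=\inf_Qg\in[\delta,1]$, it follows that
\begin{equation}\label{eq:Wbound}
\int_Wg\,dP_X\le\frac{C\Lambda^2}{n}\sum_Q\frac1{g_Q}+\frac{C\Lambda h^{2s}P_X(\cS)}{\delta}.
\end{equation}
The last term is at most $C\delta^2/\Lambda$. By \eqref{eq:lipschitz}, a cell with $g_Q\le z$ lies in $\{|\Delta|\le z+Ch^{s_1}\}$. This set has probability at most $C(z+h^{s_1})$, so there are at most $Ch^{-d}(z+h^{s_1})$ such cells. Hence
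\begin{align*}
\sum_Q\frac1{g_Q}&=h^{-d}+\int_\delta^1\frac{\#\{Q:g_Q\le z\}}{z^2}\,dz
\le Ch^{-d}\Big\{\log\frac e\delta+\frac{h^{s_1}}{\delta}\Big\}\\
&\le C\Lambda^{1+d/s}\,\delta^{-1-(d-s_1)/s}\le C\Lambda^{1+d/s}\,u\delta^2 .
\end{align*}
Here we used $c(\delta/\Lambda)^{1/s}\le h\le\delta^{1/s}$, $\delta^{s_1/s-1}\ge1$ and \eqref{eq:ineqs}. The first term of \eqref{eq:Wbound} is thus at most $C\Lambda^{3+d/s-q}\delta^2=o(\delta^2)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:valid}]
We argue by induction on $k$. Suppose that $k=1$ or that the previous state is valid. For each grid value $\lambda$ in \eqref{eq:cutoff}, consider the rule $\pi^\lambda$ and the two rules $\ind_{\cT_k}$ and $\ind_{\cT_k\cup\cS_k}$ that \eqref{eq:sets} would produce if $\widehat\lambda=\lambda$. All these rules are determined at the end of the learning block. With high probability, the conclusion of Lemma~\ref{lem:mlmc} holds for all of them and that of Lemma~\ref{lem:learning} holds too. We show that the new state is then valid. Recall that $\Delta<-\delta$ on $\cT_{k-1}$, that $\Delta>\delta$ on $\cC_{k-1}$, and that $|\widehat\ell-\ell|\le g/8$ on $\cS\setminus W$.

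\smallskip\noindent\textit{Step 1: the cutoff.}
Let $\lambda\ge\lambda^\star+\delta/2$. Outside $W$, we have $\pi^\lambda=1$ wherever $\Delta\le\delta/4$. By \eqref{eq:identity} and Lemma~\ref{lem:oracle},
\[
J(\pi^\lambda)\ge c_0\{c_\ell\delta/4-P_X(W)\}\ge c\delta .
\]
Next let $\lambda$ be a grid point in $[\lambda^\star-\delta,\lambda^\star-\delta/2]$. Outside $W$, we have $\pi^\lambda=0$ wherever $\Delta>-\delta/4$, and $\pi^\lambda=1$ wherever $\Delta\le-2\delta$. Hence $\reg(\pi^\lambda)\le C\delta^2$, and
\[
J(\pi^\lambda)\le C\delta^2-c_0\{c_\ell\delta/4-P_X(W)\}\le-c\delta .
\]
Since $\epsilon=o(\delta)$, the estimate $\widehat\lambda$ exists and $|\widehat\lambda-\lambda^\star|\le\delta$.

\smallskip\noindent\textit{Step 2: the sets.}
Property (V1) follows from Step 1, \eqref{eq:sets} and $|\widehat\ell-\ell|\le w$. On $\cS_k\setminus W$ we have $|\Delta|\le2w+3\delta\le g/4+3\delta$, so $g\le4\delta$. Thus
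\[
\int_{\cS_k}g\,dP_X\le4\delta\cdot8C_\ell\delta+o(\delta^2),
\]
which gives (V2).

\smallskip\noindent\textit{Step 3: the randomization probability.}
By (V2), $P_X(\cS_k)\le33C_\ell\delta$, so $p_\circ P_X(\cS_k)\le c_\ell\delta/2$. By (V1), $\cS_k$ contains $\{|\Delta|\le\delta\}$. Each of $\cS_k\cap\{\Delta\le0\}$ and $\cS_k\cap\{\Delta>0\}$ therefore has probability at least $c_\ell\delta$.

Consider the rules $\ind_{\cT_k}+p\ind_{\cS_k}$. Their regret per unit is at most $C\delta^2$. Their treatment frequency is at most $H^\star-c_\ell\delta/2$ for $p=p_\circ$, and at least $H^\star+c_\ell\delta/2$ for $p=1-p_\circ$. By \eqref{eq:identity}, the excess is at most $-c\delta$ in the first case and at least $c\delta$ in the second. Both $J$ and $\widehat J$ are affine in $p$, and they differ by at most $\epsilon$ at $p=0$ and $p=1$, hence on $[0,1]$. So \eqref{eq:p} has a unique solution, which lies in $[p_\circ,1-p_\circ]$, and $|J(\pi_k)+2\epsilon|\le\epsilon$. This is (V3). A union bound over the stages completes the proof.
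\end{proof}

\subsection{Proofs of Theorems~\ref{thm:fdr} and \ref{thm:regret}}

First take $M=1$, and let $T$ be large. A run that starts by time $T$ is called \emph{late} if $2^r\ge\sqrt T$. In a late run, $\Lambda\asymp(\log T)^2$. Let $\Omega_T$ be the event that all completed stages of all late runs produce valid states. By Proposition~\ref{prop:valid}, $\Pbb(\Omega_T^c)\le Ce^{-c(\log T)^2}$.

Call a time $t\le T$ \emph{regular} if it lies in a stage $k\ge2$ of a late run. The other runs have fewer than $2\sqrt T$ units in total, and a first stage has at most $6\Lambda^{q+1}$ units. So at most $C\sqrt T$ times are not regular.

Let $\pi^{(t)}$ be the rule in force at time $t$. Draw $\widetilde A_t\sim\operatorname{Bernoulli}\{\pi^{(t)}(\bX_t)\}$ for every unit, so that $A_t=\widetilde A_t$ unless unit $t$ is a probe. For a regular time $t$ in stage $k$, put $e_t=\epsilon_{k-1}$. On $\Omega_T$, validity, \eqref{eq:identity} and $\delta_{k-1}^2\le\Lambda\epsilon_{k-1}$ give
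\begin{equation}\label{eq:perround}
-3e_t\le J(\pi^{(t)})\le-e_t,\qquad \reg(\pi^{(t)})\le C\delta_{k-1}^2,\qquad
\Big|\int\pi^{(t)}dP_X-H^\star\Big|\le C\Lambda e_t .
\end{equation}
Every stage $k\ge2$ that starts by time $T$ has $u_k\le T$, the $u_k$ grow geometrically, and there are $O(\log T)$ runs. Hence the sum $\Xi_T$ of $e_t$ over regular times satisfies
\begin{equation}\label{eq:slack}
c(\log T)^{-2}T^{1-\kappa}\le\Xi_T\le C(\log T)^CT^{1-\kappa}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:fdr}]
A stage $k\ge2$ of a late run has at most $n_k\epsilon_k$ probes, and they come after $2n_k$ units with $e_t\ge\epsilon_k$. So at most $\Xi_T/2$ regular times are probes.

The variables $\widetilde A_t(E_t-\alpha)-J(\pi^{(t)})$ and $\widetilde A_t-\int\pi^{(t)}dP_X$ are bounded martingale differences for the filtration generated by the complete units and the randomization. By Azuma's inequality, both sums over $t\le T$ are at most $\sqrt T\log T$ in absolute value, except with probability $Ce^{-c(\log T)^2}$. Since $\kappa\le1/3$, \eqref{eq:slack} gives $\sqrt T\log T=o(\Xi_T)$. We now sum \eqref{eq:perround}, allowing an error of order one for each irregular time and at most one for each regular probe. Except with probability $Ce^{-c(\log T)^2}$,
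\[
-4\Xi_T\le V_T-\alpha R_T\le-\Xi_T/4,\qquad |R_T-TH^\star|\le C(\log T)^2\Xi_T .
\]
As $H^\star\ge c_H$, we then have $c_HT/2\le R_T\le T$. Dividing by $R_T$ and using \eqref{eq:slack} gives
\begin{equation}\label{eq:fixedT}
\FDP_T\le\alpha-2T^{-1/2},\qquad D_T\le C(\log T)^CT^{-\kappa}.
\end{equation}
A union bound over horizons proves \eqref{eq:anytime} for $M=1$, with small $T$ absorbed into $C$. For general $M$, the process is the undelayed one shifted by $U<M$. This changes the treatment frequency by at most $M/T$, so \eqref{eq:anytime} persists. The bound on $\E D_T$ follows because $D_T\le1$.

It remains to prove \eqref{eq:finite}. Let $a_t$ be the FDR of the undelayed procedure at horizon $t$, with $a_t=0$ for $t\le0$. By \eqref{eq:fixedT}, there is an integer $T_0$, independent of $P$ and $M$, such that $a_t\le\alpha-t^{-1/2}$ for $t>T_0$. The delayed procedure has
\[
\FDR_T=\frac1M\sum_{t=T-M+1}^Ta_t .
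\]
If no index in this sum lies in $\{1,\ldots,T_0\}$, every term is at most $\alpha$. Otherwise $T\le M+T_0$, and for $M>T_0$,
\[
M(\FDR_T-\alpha)\le T_0-(M-T_0)\min\{\alpha,(M+T_0)^{-1/2}\}.
\]
The right side is negative for all large $M$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:regret}]
The delay adds at most $M$ to the regret, so take $M=1$. The regret is at most the expectation of $\sum_{t\le T}\reg(\pi^{(t)})$ plus the number of probes. The complement of $\Omega_T$ and the irregular times contribute at most $C\sqrt T\le CT^{\gamma_\star}$. On $\Omega_T$, by \eqref{eq:perround} and Lemma~\ref{lem:mlmc}, a stage $k\ge2$ of a late run contributes at most
\[
Cn_k\delta_{k-1}^2+\Lambda^6u_k^{2\kappa}\le C\Lambda^q\big(u_k^{\gamma_\star}+u_k^{2\kappa}\big).
\]
Summing over the stages with $u_k\le T$, and then over the runs, proves the claim.
\end{proof}

\subsection{Minimax bounds}

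All the hard instances have one form. Take functions $m$ and $b_0$ on $\cX$ and a nondecreasing Lipschitz function $G$ on $[-1,1]$, with $|b_0|\le1$ and $\|m\|_\infty+\|G\|_\infty\le20$. Given $\bX=\bx$, let the potential outcomes be independent, with
\begin{equation}\label{eq:template}
Y(0)\sim N(b_0(\bx),1),\qquad F_1(y\mid\bx)=\alpha+\mu\{m(\bx)+G(y)\}\quad(|y|\le1).
\end{equation}
The masses $F_1(-1\mid\bx)$ and $1-F_1(1\mid\bx)$, both at least $5\mu$, are spread uniformly on $[-2,-1]$ and $[1,2]$. Then
\[
\ell=\alpha+\mu\zeta,\qquad \zeta=m+G\circ b_0 .
\]
Assumptions~\ref{ass:outcome} and \ref{ass:holder} hold with fixed constants if $m$ and $b_0$ lie in a fixed H\"older ball, the Lipschitz constant of $G$ is bounded, and the covariate density is bounded above and below.

In every instance, $\zeta(\bX)$ will have a uniformly bounded density that equals $1/4$ on $[0,3]$ and vanishes above $3$, and $I=\E\zeta(\bX)-1$ will satisfy $|I|\le1/16$. Then $\Pbb\{\zeta(\bX)\le0\}=1/4$, and $\E[\zeta(\bX)\ind\{\zeta(\bX)\le z\}]=I+(z^2-1)/8$ for $z\in[0,3]$. So Assumption~\ref{ass:score} holds with $\lambda_+=\alpha+2\mu$, the instance belongs to every rich class, and
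\begin{equation}\label{eq:Hstar}
\lambda^\star=\alpha+\mu\sqrt{1-8I},\qquad H^\star=\tfrac14\big(1+\sqrt{1-8I}\big).
\end{equation}

A \emph{smooth bump} is a fixed smooth function $\psi:\mathbb R^d\to[0,1]$ that is supported in $(-1/2,1/2)^d$ and equals one on $[-1/4,1/4]^d$. Consider copies of $\psi$ rescaled to nonoverlapping cubes of side $h$. Their sums with coefficients of size $O(h^s)$ lie in a fixed $s$-H\"older ball. For $s\le1$, the same is true of any Lipschitz $\psi$ supported in $[-1/2,1/2]^d$, because the sum is $O(h^s)$ and has Lipschitz constant $O(h^{s-1})$.

We use three standard facts. Let $\Pbb$ and $\Pbb'$ be the laws of the observations up to time $T$ under two instances with the same $P_X$. First, by the chain rule, $\KL(\Pbb,\Pbb')$ is the $\Pbb$-expected sum of the conditional divergences of the observed outcomes, including the historical ones. Second, $1-\TV\ge\frac12e^{-\KL}$ \citep[Lemma 2.6]{tsybakov2009}. Third, suppose that the two oracles disagree on a set $\mathcal V$, where both gaps $|\Delta|$ are at least $g_0$. The decision at time $t$ and covariate $\bx\in\mathcal V$ is a test between the instances based on the past. So the two regrets incurred on $\mathcal V$ add up to at least
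\begin{equation}\label{eq:testing}
g_0\,T\,P_X(\mathcal V)\{1-\TV(\Pbb,\Pbb')\}.
\end{equation}
Finally, let $\cX_-=[0,1/8]\times[0,1]^{d-1}$.

\begin{lemma}[The cost of learning the cutoff]\label{lem:twopoint}
Every procedure satisfies $\wR\ge c\sqrt T$, $\wD^2\wR\ge c$ and $\wR\le2T\wD$.
\end{lemma}

\begin{proof}
Let $\bX$ be uniform, $m(\bx)=4x_1-1$, $G(y)=y$ and $b_0=\tau\psi_0$. Here $\psi_0$ is a smooth bump rescaled to a fixed cube in $\cX_-$, and $\tau\ge0$ is small. Call this law $P_\tau$. Since $\partial_1\zeta\ge3$, and $\zeta<0$ on $\cX_-$, it has the properties above, with $I=\tau\int\psi_0$. Its oracle treats when $x_1\le H^\star_\tau$, and $H^\star_0-H^\star_\tau\ge c\tau$ by \eqref{eq:Hstar}.

Only control outcomes in $\cX_-$ distinguish $P_0$ from $P_\tau$. As in the lower bound of \citet{gu2026}, we charge these observations to the regret. Under $P_0$, each online one costs at least $\mu$, so
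\[
\KL(\Pbb_0,\Pbb_\tau)\le\tfrac12\tau^2(n_{\mathrm{hist}}+\wR/\mu).
\]
Take $\tau=c(1+\wR)^{-1/2}$ with $c$ small, so that $1-\TV\ge1/4$. Regarding $R_T/T$ as an estimator of $H^\star$ gives $2\wD\ge(H_0^\star-H_\tau^\star)(1-\TV)\ge c\tau$. Applying \eqref{eq:testing} to the middle third of the strip $H^\star_\tau<x_1<H^\star_0$ gives $2\wR\ge cT\tau^2$. Thus $\wR(1+\wR)\ge cT$ and $\wD^2(1+\wR)\ge c$, which imply the first two claims.

For the last claim, sum \eqref{eq:identity} over time. For every $P\in\cP$,
\[
\Reg_T=\E(V_T-\alpha R_T)+(\lambda^\star-\alpha)\E(TH^\star-R_T)\le2T\,\E D_T. \qedhere
\]
\end{proof}

\begin{lemma}[Estimation of the oracle treatment frequency]\label{lem:moments}
Put $\xi_n=cn^{-s/(2s+d)}(\log n)^{-d-2}$ with $c$ small. For all large $n$ there is a finite family in $\cP$, with $\ell\le\alpha-\mu/4$ on $\cX_-$, that has the following property. Let $\mathcal I$ be a set of at most $n$ units, chosen independently of the data. Let $\widehat H$ be a randomized function of $\mathcal I$ and of finitely many complete units that does not use $Y_i(0)$ when $\bX_i\in\cX_-$ and $i\notin\mathcal I$. Then $\Pbb(|\widehat H-H^\star|\ge\xi_n)\ge1/3$ for some member of the family.
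\end{lemma}

\begin{proof}
\noindent\textit{Step 1: the family.}
Let $h=n^{-1/(2s+d)}$ and $\eta=c_1h^s$ with $c_1\le1/2$ small. Let $K$ be an odd integer in $[\log n,\log n+2]$. Take $\psi$ to be a smooth bump if $s\ge1$, and $\psi(\bz)=(1-2\|\bz\|_1)_+$ if $s<1$. In both cases $\int\psi^K\ge cK^{-d}$. Let $\psi_1,\ldots,\psi_N$ be its copies on $N\asymp h^{-d}$ disjoint cubes of side $h$ in $\cX_-$. Write $\mathsf T_K$ for the Chebyshev polynomial of degree $K$. It satisfies $\mathsf T_K(0)=0$, and $|\mathsf T_K'|\le K^2$ on $[-1,1]$. For $\theta\in[-1,1]^N$, let $\bX$ be uniform and
\[
b_0=\eta\sum_j\theta_j\psi_j,\qquad m=4x_1-1+3\eta\sum_j\psi_j,\qquad
G(y)=y+\frac{\eta}{K^2}\mathsf T_K\{\Pi_{[-1,1]}(y/\eta)\}.
\]
The slope of $G$ lies in $[0,2]$. Only the law of $Y(0)$ on $\cX_-$ depends on $\theta$. Moreover,
\[
\zeta=4x_1-1+\eta\sum_j\Gamma(\theta_j,\psi_j),\qquad \Gamma(\vartheta,z)=(3+\vartheta)z+K^{-2}\mathsf T_K(\vartheta z),
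\]
where $\Gamma(\vartheta,0)=0$ and $1\le\partial_z\Gamma\le5$. For large $n$ we have $\zeta\le-1/4$ on $\cX_-$ and $|I|\le5\eta\le1/16$.

We check that the density of $\zeta(\bX)$ is bounded. Fix $x_2,\ldots,x_d$. If $s\ge1$, then $\partial_1\zeta\ge3$ when $c_1$ is small. If $s<1$, the support of each $\psi_j$ meets the line in at most two intervals on which $\psi_j$ is linear. On each of them $\zeta$ is monotone, with $|\partial_1\zeta|\ge2\eta/h-4\ge\eta/h$. Since $|\zeta-(4x_1-1)|\le5\eta$, a given value is taken on at most $C\eta/h$ such intervals. They contribute at most $C$ to the density, and the rest of the line contributes at most $1/4$. So all these laws belong to $\cP$.

\smallskip\noindent\textit{Step 2: two priors.}
Let $\nu_\pm$ be the law of $\operatorname{Re}z$, where $z$ is uniform over the complex solutions of $z^K=\pm1$. For $|z|=1$ we have $\mathsf T_k(\operatorname{Re}z)=\operatorname{Re}z^k$. Hence $\int\mathsf T_k\,d\nu_\pm=0$ for $1\le k<K$, and $\int\mathsf T_K\,d\nu_\pm=\pm1$. In particular, $\nu_+$ and $\nu_-$ share all moments of order below $K$. Draw the $\theta_j$ independently from $\nu_+$, or independently from $\nu_-$. The finitely many possible values of $\theta$ form the family.

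We have $I=\eta h^d\sum_j\Phi(\theta_j)$, where $\Phi(\vartheta)=\int\Gamma(\vartheta,\psi(\bz))\,d\bz$ and $|\Phi|\le5$. Comparing leading coefficients shows that $\Phi-K^{-2}(\int\psi^K)\mathsf T_K$ is a polynomial of degree below $K$. The two prior means of $I$ therefore differ by
\[
2N\eta h^dK^{-2}\int\psi^K\ge c\eta K^{-d-2}.
\]
The prior standard deviations of $I$ are at most $C\eta h^{d/2}$, which is of smaller order. By \eqref{eq:Hstar} and Chebyshev's inequality, there is a number $H_0$ such that, with probability tending to one, $H^\star\le H_0-\xi_n$ under the first prior and $H^\star\ge H_0+\xi_n$ under the second.

\smallskip\noindent\textit{Step 3: the mixtures are indistinguishable.}
Condition on $\mathcal I$ and on the covariates. The available data depend on $\theta_j$ only through a sufficient statistic with law $N(a_j\theta_j,1)$, where $a_j^2=\eta^2\sum_{i\in\mathcal I}\psi_j(\bX_i)^2$. Under either prior, these statistics are independent. With probability tending to one, every cube holds at most $2nh^d=2h^{-2s}$ units of $\mathcal I$, and then all $a_j\le1$.

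The likelihood ratio of $N(a\vartheta,1)$ to $N(0,1)$ is $\sum_k(a\vartheta)^k\mathrm{He}_k/k!$. The Hermite polynomials $\mathrm{He}_k$ are orthogonal under $N(0,1)$, with squared norms $k!$. By moment matching and the Cauchy--Schwarz inequality, the two mixtures for one cube are within total variation distance $(\sum_{k\ge K}1/k!)^{1/2}$. As $N\le n\le e^K$, the distance between the full mixtures is at most $e^K(2/K!)^{1/2}+o(1)=o(1)$. So the two error probabilities of the test $\ind\{\widehat H\ge H_0\}$ add up to at least $1-o(1)$. Together with Step 2, this proves the lemma.
\end{proof}

\begin{lemma}[The cost of learning the boundary]\label{lem:boundary}
Suppose that $s\le1$ or $d\ge2$. For all large $T$, every procedure satisfies $\wR\ge cT^{1-2s/(3s+d-s_1)}$.
\end{lemma}

\begin{proof}
\noindent\textit{Step 1: the family.}
Choose $h\asymp T^{-1/(3s+d-s_1)}$ such that $1/h$ is an even integer, and let $\eta=h^s$. Put $\tau=2h\lceil\eta/h\rceil\le4\eta$ if $s\le1$, and $\tau=0$ if $s>1$. Let $\zeta_0$ be the piecewise linear function through
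\[
(-1,-1),\quad(0,-1),\quad(\tfrac14,3),\quad(\tfrac12,1),\quad(\tfrac12+\tau,1),
\]
continued with slope one. We tile a slab by cubes of side $h$, as follows.
\begin{itemize}
\item If $s\le1$, the slab is $\{1/2\le x_1\le1/2+\tau\}$, and $\psi(\bz)=(1-2\|\bz\|_\infty)_+$.
\item If $s>1$, the slab is $\{|x_1-1/2|\le h/2\}$, and $\psi$ is a smooth bump.
\end{itemize}
The number of cubes is even. Group them into $N\asymp h^{s_1-d}$ pairs, and let $\psi_j^+$ and $\psi_j^-$ be the copies of $\psi$ on the cubes of pair $j$. For $\omega\in\{-1,1\}^N$, set
\[
b_0(\bx)=x_1,\qquad G(y)=8y+\zeta_0(y),\qquad m=-8x_1+\eta\sum_j\omega_j(\psi_j^+-\psi_j^-).
\]
Then $G$ is nondecreasing, and $\zeta=\zeta_0(x_1)+\eta\sum_j\omega_j(\psi_j^+-\psi_j^-)$.

\smallskip\noindent\textit{Step 2: a common cutoff.}
The function $\zeta_0(x_1)$ is the same on all cubes up to translation. So the image under $\zeta$ of Lebesgue measure on $\{x_1>1/4\}$ does not depend on $\omega$. It is supported in $[-1,3]$ and has a density $\rho$ bounded by a constant $\bar\rho$. Indeed, for $s>1$, each line in the direction $x_1$ splits into two pieces on which $\zeta$ is monotone with $|\partial_1\zeta|\ge1/2$. For $s\le1$, the same holds outside the slab. Inside the slab, $\psi$ evaluated at a uniform point of its cube has density at most $d$, so the slab contributes at most $d\tau/\eta\le4d$.

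Give $\bX$ the density $1/(8\bar\rho)$ on $\{x_1>1/4\}$, and the density $4-2\rho(16x_1-1)/\bar\rho\in[2,4]$ on $\{x_1\le1/4\}$. On the latter set $\zeta=16x_1-1$. Adding the two contributions shows that the image of this measure under $\zeta$ has density $1/4$ on $[-1,3]$. So $P_X$ is a probability law that does not depend on $\omega$. All the instances belong to $\cP$, with $I=0$ and $\Delta=\mu(\zeta-1)$.

\smallskip\noindent\textit{Step 3: the regret on one pair.}
Let $\nu=\eta h^{d-s_1}$, so that $T\nu\eta^2\asymp1$. Let $r_j(\omega)$ be the regret incurred on pair $j$ under $\omega$, and let $\omega^j$ be $\omega$ with coordinate $j$ reversed. The part of the pair where $\zeta_0\le1+2\eta$ has probability at most $C\nu$. On the rest of the pair, $\Delta\ge\mu\eta$. So the expected number of online units treated in the pair is at most $CT\nu+r_j(\omega)/(\mu\eta)$.

Reversing $\omega_j$ changes only the two tail masses of $Y(1)$ on the pair, by at most $2\mu\eta$ each. Bounding the divergence of each outcome by its $\chi^2$ divergence gives
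\[
\KL(\Pbb_\omega,\Pbb_{\omega^j})\le C\eta^2\{n_{\mathrm{hist}}+T\nu+r_j(\omega)/\eta\}\le C+C\eta\,r_j(\omega).
\]
The set $\{\psi_j^+\ge1/2,\ \zeta_0\le1+\eta/4\}$ has probability at least $c\nu$. On it the two oracles disagree, and both gaps are at least $\mu\eta/4$. By \eqref{eq:testing},
\[
r_j(\omega)+r_j(\omega^j)\ge c\eta^{-1}\exp\{-C\eta\,r_j(\omega)\}.
\]
Whether or not $r_j(\omega)\le1/\eta$, the left side is at least $c/\eta$. Averaging over $\omega$ and summing over $j$ gives $\wR\ge cN/\eta\asymp T^{1-2s/(3s+d-s_1)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Part (i) is in Lemma~\ref{lem:twopoint}. That lemma also gives $2T\wD^3\ge\wD^2\wR\ge c$, which is the first bound in (ii). The second follows from Lemma~\ref{lem:moments}, with $n=T+n_{\mathrm{hist}}$ and $\widehat H=R_T/T$. Since $\gamma_\star=\max\{1/2,\,1-2s/(3s+d-s_1)\}$, part (iii) follows from Lemmas~\ref{lem:twopoint} and \ref{lem:boundary}. In the case $s>1$ and $d=1$, which Lemma~\ref{lem:boundary} omits, $\gamma_\star=1/2$.
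\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:frontier}]
Necessity follows from the three parts of Theorem~\ref{thm:lower}. For sufficiency, apply Theorems~\ref{thm:fdr} and \ref{thm:regret} with the tuning exponent $\max\{\kappa,\beta\}$ and $M\ge M_0$, and recall that $2\beta\le\gamma_\star$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:paits}]
Under the law $P_0$ of Lemma~\ref{lem:twopoint}, each exploration round has expected regret at least $c$. Thus $\wR\ge cT^{1-\chi}$, and $\wD\ge\wR/(2T)\ge cT^{-\chi}$.

Let $t_0=\lceil T^{1-\chi}\rceil$. List the historical units, the units before $t_0$, and the exploration units up to $T$. With probability tending to one, the list has at most $n=\lceil CT^{1-\chi}\rceil$ entries. Let $\mathcal I$ consist of its first $n$ entries, or of all entries if there are fewer. Run PAITS on the family of Lemma~\ref{lem:moments}, and halt it if it is about to assign control to a unit outside $\mathcal I$ with covariate in $\cX_-$. Set $\widehat H=0$ if it halts by time $T$, and $\widehat H=R_T/T$ otherwise. This estimator is of the kind allowed in Lemma~\ref{lem:moments}.

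Since $\ell\le\alpha-\mu/4$ on $\cX_-$ and $\lambda_t\ge\alpha$, condition \eqref{eq:consistent} shows that the probability of halting tends to zero uniformly over the family. So some member has $\E|R_T/T-H^\star|\ge\xi_n/4$, and $\wD\ge\xi_n/4$. On the other hand, for every $z>0$,
\[
\E\Big|\frac{R_T}T-H^\star\Big|\le T^{-1/2}+\frac1T\sum_{t\le T}\Pbb\{A_t\ne A^\star(\bX_t)\}\le T^{-1/2}+2C_\ell z+\frac{\Reg_T}{Tz}.
\]
Taking $z=\xi_n/(32C_\ell)$ and using $T^{-1/2}=o(\xi_n)$ gives $\wR\ge cT\xi_n^2$. The proposition follows, because for every $\chi\in(0,1)$,
\[
\min\Big\{\chi,\frac{(1-\chi)s}{2s+d}\Big\}\le\frac{s}{3s+d},\qquad
\min\Big\{\chi,\frac{2(1-\chi)s}{2s+d}\Big\}\le\frac{2s}{4s+d}. \qedhere
\]
\end{proof}

\section{Local Estimators with Uniform Error Bounds}\label{app:local}

\begin{lemma}[Error of the local fit]\label{lem:fit}
Let $P\in\cP$. Suppose that, given the covariates, the outcomes in $\cD_a$ are independent with the conditional laws of $Y(a)$, for $a=0,1$. With conditional probability at least $1-Ce^{-c\Lambda}$, the fit \eqref{eq:fit} satisfies $|\widehat\ell-\ell|\le Cv$ everywhere on $Q$.
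\end{lemma}

\begin{proof}
Fix an arm $a$ and a point $\bx\in Q$. Write $\|\phi\|_a^2=\phi(\bx)^\top\bG_a^{-1}\phi(\bx)$ and $c_i=\phi(\bx)^\top\bG_a^{-1}\phi(\bX_i)$. Then $\sum_ic_i^2\le\|\phi\|_a^2$ and $\|\phi\|_a^2\ge(\Lambda+d_\phi|\cD_a|)^{-1}$.

By Taylor's theorem, each $f\in\mathcal H^s(\cX,L)$ can be written on $Q$ as $f=\phi^\top\theta+e$, with $\|\theta\|\le C$ and $|e|\le Ch^s$. Hence
\[
\sum_ic_if(\bX_i)-f(\bx)=-\Lambda\phi(\bx)^\top\bG_a^{-1}\theta+\sum_ic_ie(\bX_i)-e(\bx).
\]
The three terms are at most $C\sqrt\Lambda\|\phi\|_a$, $Ch^s|\cD_a|^{1/2}\|\phi\|_a$ and $Ch^s$ in absolute value. Each is at most $Cv(\bx)$. This bounds the bias for $f=b_0$, and for $f=F_1(y\mid\cdot)$ uniformly in $y$.

For centered responses $\xi_i$, we have $|\sum_ic_i\xi_i|\le\|\phi\|_a\,\|\bG_a^{-1/2}\sum_i\phi(\bX_i)\xi_i\|$. Each coordinate of the last vector has the form $\sum_it_i\xi_i$, where $\sum_it_i^2\le1$ and the $t_i$ do not depend on $\bx$. For the control errors, the sub-Gaussian condition bounds this sum by $\sqrt\Lambda$ in absolute value, except with probability $2e^{-c\Lambda}$. For the treated arm, consider
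\[
S=\sup_y\Big|\sum_it_i\big[\ind\{Y_i\le y\}-F_1(y\mid\bX_i)\big]\Big|.
\]
After symmetrization and ordering of the $Y_i$, the supremum becomes a maximum of partial sums of a Rademacher series. Doob's $L^2$ inequality then gives $\E S\le4$. Changing $Y_i$ changes $S$ by at most $|t_i|$, so the bounded differences inequality gives $\Pbb(S>4+\sqrt\Lambda)\le e^{-2\Lambda}$.

With the stated probability, therefore, $|\widehat b-b_0|\le Cv$ on $Q$, and the fitted distribution function is within $Cv(\bx)$ of $F_1(y\mid\bx)$ for all $\bx\in Q$ and all $y$. Evaluate it at $y=\widehat b(\bx)$ and apply \eqref{eq:lipschitz}. Projection onto $[0,1]$ does not increase the error.
\end{proof}

\begin{lemma}[Regularized Gram matrices]\label{lem:gram}
Let $\phi_1,\ldots,\phi_n$ be i.i.d.\ vectors in $\mathbb R^{d_\phi}$ with $\|\phi_i\|^2\le d_\phi$, and let $\Lambda$ be a positive integer. With probability at least $1-d_\phi e^{-\Lambda/(8d_\phi)}$,
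\[
\Lambda\bI+\sum_{i=1}^n\phi_i\phi_i^\top\succeq\tfrac12\,\overline{\bG},\qquad \overline{\bG}=\Lambda\bI+n\,\E(\phi_1\phi_1^\top).
\]
\end{lemma}

\begin{proof}
We use the matrix Chernoff bound \citep[Theorem 1.1]{tropp2012} in the following form. If independent positive semidefinite $d_\phi\times d_\phi$ matrices have norms at most $R$ and their expectations sum to $\bI$, then the smallest eigenvalue of their sum is below $1/2$ with probability at most $d_\phi e^{-1/(8R)}$. Apply this with $R=d_\phi/\Lambda$ to the $n$ matrices $\overline{\bG}^{-1/2}\phi_i\phi_i^\top\overline{\bG}^{-1/2}$ together with $\Lambda$ copies of $\overline{\bG}^{-1}$.
\end{proof}

\end{document}
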